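# Nearly Unbiased Estimation of the Best Predictor in Hilbert Functional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the minimizer of a regularized risk in a Hilbert functional space, and the risk of that minimizer, can be estimated from $n$ examples. The usual estimates can have a bias of order $1/(\lambda n)$, where $\lambda$ is the regularization parameter. We show that giving the examples suitable random complex weights makes the bias exponentially small in $\lambda n$ whenever $C\ln n/n\le\lambda\le1$. The weighted training error then estimates the risk of the best predictor at the rate $n^{-1/2}$. We assume bounded features, a bounded best predictor, and a loss that is bounded, analytic and strongly convex near the range of that predictor, as the logistic loss is. The distribution is otherwise arbitrary. For the squared and logistic losses the threshold has the optimal order: if $\lambda=o(\ln n/n)$, no estimator of this risk attains any polynomial rate in the worst case.

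## 1 Introduction

A learning method receives examples $z=(x,y)$ drawn independently from an unknown distribution $D$, and seeks a predictor $p$ with small risk $R(p)=E\,L(p(x),y)$. We take the loss $L\ge0$ to be convex in its first argument. Predictors belong to a separable Hilbert space $H$ of functions, in which $p(x)=p\cdot q_x$ with $\|q_x\|\le1$. For $0\le\lambda\le1$, the best predictor and its usual estimate are

$$\hat p=\arg\min_{p\in H}\Big[R(p)+\frac\lambda2\|p\|^2\Big],\qquad \hat p_n=\arg\min_{p\in H}\Big[\frac1n\sum_{i=1}^nL(p(x_i),y_i)+\frac\lambda2\|p\|^2\Big].\tag{1}$$

For Lipschitz losses, Zhang [18] proved that $\|\hat p_n-\hat p\|=O(1/(\lambda\sqrt n))$ with exponential tails, and deduced generalization bounds that compare $\hat p_n$ with $\hat p$. These bounds become uninformative near $\lambda=n^{-1/2}$. The regularized excess risk is now known to be $O(1/(\lambda n))$ [12], so learning remains possible for much smaller $\lambda$.

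For questions about $\hat p$ itself, however, the usual estimate does break down. When $\lambda\ll n^{-1/2}$, the bias of the training error as an estimate of $R(\hat p)$ can far exceed $n^{-1/2}$. When $\lambda\ll n^{-2/3}$, the bias of $\hat p_n(x)$ at a single input can diverge (Section 3.2).

Our aim is to remove this bias to all orders with a single fit. Draw a Poisson number $N$ of examples, with mean $n$. Give them independent weights distributed as $W=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then

$$EW=1,\qquad EW^l=0\quad\text{for all }l\ge2.\tag{2}$$

The estimated predictor $\tilde p$ is a root, in the complexification of $H$, of the weighted first order condition

$$\sum_{i=1}^NW_i\,\big[L'(p(x_i),y_i)\,q_{x_i}+\lambda p\big]=0.\tag{3}$$

Primes on $L$ denote derivatives in its first argument.

Suppose that $\hat p(x)$ is bounded, and that the loss is bounded, analytic and strongly convex near its range. For $\lambda\ge C\ln n/n$ we prove that

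$$\|E\tilde p-\hat p\|\le e^{-c\lambda n},\qquad P(|\tilde p(x)-\hat p(x)|\ge t)\le Ce^{-c\lambda nt^2}\quad(0<t\le1)$$

at every input $x$. The corresponding exponent in [18] is of order $\lambda^2nt^2$. Under the same assumptions, the weighted training error estimates $R(\hat p)$ at the rate $n^{-1/2}$. Lower bounds show that the threshold $\ln n/n$ is sharp for the squared and logistic losses, and that the conclusion fails for the hinge loss.

## 2 Convergence of the estimated predictor

### 2.1 Assumptions and notation

We extend the product $\cdot$ bilinearly to complex vectors, so that $\|h\|^2=\bar h\cdot h$. Put

$$S=E\,q_x\otimes q_x+\lambda I,\qquad \|h\|_S=\|S^{1/2}h\|,\qquad\|v\|_*=\|S^{-1/2}v\|.$$

Fix $B,M\ge1$ and $r,\mu\in(0,1]$. Let $G_a$ be the rectangle $\{t\in\mathbb C:|\mathrm{Re}\,t|\le B+a,\ |\mathrm{Im}\,t|\le a\}$. We assume $n\ge3$ and the following.

- **(A1)** For every $y$, the function $L(\cdot,y)$ extends holomorphically to a neighborhood of $G_r$, with $|L|\le M$ on $G_r$ and $L''\ge\mu$ on $[-B,B]$.
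- **(A2)** The minimizer $\hat p$ exists, and $|\hat p(x)|\le B$ almost surely.
- **(A3)** $S\succeq n^{-2}I$, and the vector $\xi=(1,S^{-1/2}q_x)$ satisfies $\|\xi\|^2\le d$ almost surely.

If $\lambda\ge n^{-2}$, then (A3) holds for every $D$ with $d=2/\lambda$. Keeping $d$ as a parameter also covers spaces of smaller effective dimension, and finite dimensional problems with $\lambda=0$.

We estimate quantities of the form

$$\theta=v\cdot\hat p+E\,\phi(\hat p(x),y).$$

Here $v\in H$ satisfies $\|v\|_*\le1$, and $\phi(\cdot,y)$ is real on the real axis, holomorphic near $G_r$ and bounded by $M$ on $G_r$. The choice $v=0$, $\phi=L$ gives $R(\hat p)$.

For a small constant $\rho\le r/10$, let

$$\Omega=\{p:\ \|p\|\le n^2,\ p(x_i)\in G_\rho\text{ for all }i\le N\}.$$

If $N\le2n$, $|\sum_iW_i|\ge n/2$, and (3) has exactly one root in $\Omega$, we call this root $\tilde p$ and set

$$\tilde\theta=v\cdot\tilde p+\frac{\sum_iW_i\,\phi(\tilde p(x_i),y_i)}{\sum_iW_i}.\tag{4}$$

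Otherwise we set $\tilde p=0$ and $\tilde\theta=0$. The method therefore uses at most $2n$ examples, and needs no knowledge of $S$ or $d$.

The letters $C,c$ denote positive constants that depend only on $B,M,r,\mu$ and may change from line to line. The constants in the deterministic estimates below do not depend on $\rho$, and we choose $\rho$ so that $C\rho\le\mu/2$ for each of them. We then take a sufficiently large constant $C_1$ and work with any $\delta$ such that

$$\sqrt{C_1d\ln n/n}\le\delta\le\rho.\tag{5}$$

Write $s=n\delta^2/d$. Thus $s\ge C_1\ln n$ and $d/n\le\delta^2/C_1$.

By Cauchy's estimates, the first three derivatives of $L$ and $\phi$ are bounded by $C$ on $G_{r/2}$. Define

$$g(p,z)=L'(p(x),y)q_x+\lambda p,\qquad J=E\,L''(\hat p(x),y)\,q_x\otimes q_x+\lambda I.$$

We have $E\,g(\hat p,z)=0$, and multiplying this identity by $\hat p$ gives $\lambda\|\hat p\|^2\le C$. Also $J\succeq\mu S$. We shall freely use the resulting inequalities

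$$\|\hat p\|_S\le C,\qquad\|J^{-1}h\|_S\le\|h\|_*/\mu,\qquad\|\lambda h\|_*\le\|h\|_S,\qquad|h(x)|\le\sqrt d\,\|h\|_S.$$

With $\hat u=E\,\phi'(\hat p(x),y)q_x$, the influence function of $\theta$ is

$$\psi(z)=\phi(\hat p(x),y)-E\,\phi(\hat p(x),y)-(v+\hat u)\cdot J^{-1}g(\hat p,z).$$

Since $\|\hat u\|_*\le C$, it satisfies $E\psi=0$, $E\psi^2\le C$ and $|\psi|\le C\sqrt d$.

We need two forms of Freedman's inequality.

**Theorem 2.1 ([15, 16])** *Let $a>0$.*

*(i) If $X_t$ is a complex càdlàg martingale with jumps at most $b$ in modulus and predictable quadratic variation at most $V$, then*
$$P\big(\sup\nolimits_t|X_t-X_0|\ge a\big)\le4\exp\big(-a^2/(4(V+ab))\big).$$

*(ii) Let $Y_1,\dots,Y_m$ be independent centered $K\times K$ matrices with $\|Y_i\|\le b$. If $\|\sum EY_iY_i^*\|\le V$ and $\|\sum EY_i^*Y_i\|\le V$, then*
$$P\Big(\max_{k\le m}\Big\|\sum_{i\le k}Y_i\Big\|\ge a\Big)\le2K\exp\big(-a^2/(2(V+ab))\big).$$

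### 2.2 The effect of one example

Fix $K$ examples satisfying the bounds in (A2) and (A3), and let $|h|_\infty$ be the maximum of $|h(x)|$ over them. A complex measure $\nu$ on these examples is a vector in $\mathbb C^K$. We write $|\nu|$ for its variation, $\nu(1)$ for its total mass, and $[z]$ for the unit mass at $z$. Let

$$\mathrm{dev}(\nu)=\max_f\Big\|\int f\,\xi\otimes\xi\;\mathrm d(\nu-D)\Big\|,$$

where $f$ ranges over the five functions $1,L',L'',\phi,\phi'$, evaluated at $(\hat p(x),y)$. Looking at blocks of this operator, we see that $\mathrm{dev}(\nu)$ bounds both $|\int f\,\mathrm d(\nu-D)|$ and $\|\int fq_x\,\mathrm d(\nu-D)\|_*$.

Call $\nu$ *regular* if $\mathrm{dev}(\nu)<2\delta$ and $\|\int\xi\otimes\xi\,\mathrm d|\nu|\|<20$. A regular measure satisfies $|\nu|(1)\le20$ and $\int|h(x)|^2\mathrm d|\nu|\le20\|h\|_S^2$. Put $g_\nu(p)=\int g(p,z)\,\mathrm d\nu$. For regular $\nu$, the bound on $L'''$ gives

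$$\|g_\nu(\hat p)\|_*\le C\,\mathrm{dev}(\nu),\qquad \|(g_\nu'(p)-J)h\|_*\le C\delta\|h\|_S\quad\text{if }|p-\hat p|_\infty\le2\delta.\tag{6}$$

Hence $p\mapsto p-J^{-1}g_\nu(p)$ is $\frac12$-Lipschitz in $\|\cdot\|_S$ on the convex set $\{|p-\hat p|_\infty\le2\delta\}$. So $g_\nu$ has at most one root $p_\nu$ in this set, and for every $p$ in the set,

$$\|p_\nu-p\|_S\le(2/\mu)\|g_\nu(p)\|_*.\tag{7}$$

This is a local version of the basic inequality of [18].

It comes with an *existence criterion*. Suppose that $|p-\hat p|_\infty\le\delta$ and $(2/\mu)\sqrt d\,\|g_\nu(p)\|_*<\delta$. The ball around $p$ with the radius in (7) then lies in the set and is mapped into itself. Thus $p_\nu$ exists and $|p_\nu-\hat p|_\infty<2\delta$.

Let $\mathcal U$ be the set of regular $\nu$ having a root with $|p_\nu-\hat p|_\infty<2\delta$. By the implicit function theorem, $\mathcal U$ is open and $p_\nu$ is holomorphic on it. By (6) and (7), $\|p_\nu-\hat p\|_S\le C\delta$. The function

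$$\Theta(\nu)=v\cdot p_\nu+\Phi(\nu),\qquad\Phi(\nu)=\frac1{\nu(1)}\int\phi(p_\nu(x),y)\,\mathrm d\nu,$$

is therefore holomorphic and bounded by $C$ on $\mathcal U$.

Let $\mathcal V\subset\mathcal U$ be defined by

$$\mathrm{dev}(\nu)\le\delta,\qquad\Big\|\int\xi\otimes\xi\,\mathrm d|\nu|\Big\|\le10,\qquad|p_\nu-\hat p|_\infty\le\delta.$$

This set is bounded. It is also closed: if $\nu_j\in\mathcal V$ converge to $\nu$, the existence criterion applies to $\nu$ with $p=p_{\nu_j}$ for large $j$, and the three inequalities pass to the limit.

Now take $\nu\in\mathcal V$, one of the $K$ examples $z$, and $|w|\le2$. The measure $\nu'=\nu+w[z]/n$ is regular, since the two quantities defining regularity change by at most $Cd/n$. Moreover $\|g_{\nu'}(p_\nu)\|_*\le C\|\xi\|/n$. Thus $\nu'\in\mathcal U$, and $\Delta=p_{\nu'}-p_\nu$ satisfies

$$\|\Delta\|_S\le C\|\xi\|/n\le C\sqrt d/n,\qquad|\Delta|_\infty\le Cd/n.\tag{8}$$

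On average over $z$, any fixed coordinate of $\Delta$ obeys a much better bound. Let $Q$ be the uniform distribution on the $K$ examples, and suppose that $\mathrm{dev}(Q)\le\delta$. Since $\|E\,\xi\otimes\xi\|\le2$, we have $\|\int\xi\otimes\xi\,\mathrm dQ\|\le3$. Let $E_1$ denote expectation over independent $z\sim Q$ and $w\sim W$, with $\nu$ fixed.

Put $A=g_\nu'(p_\nu)$. Taylor expansion of $g_{\nu'}(p_{\nu'})=0$ gives

$$A\Delta=-\frac wn\,g(p_{\nu'},z)-\int\omega(z')\,q_{x'}\,\mathrm d\nu(z'),\qquad|\omega(z')|\le C|\Delta(x')|^2.$$

Let $u$ be any complex vector that does not depend on $(z,w)$, and put $a=A^{-1}u$ and $\hat a=J^{-1}u$. By (6), $\|a\|_S\le C\|u\|_*$ and $\|a-\hat a\|_S\le C\delta\|u\|_*$. The operator $A$ is symmetric for the bilinear product, so

$$u\cdot\Delta=-\frac wn\,a\cdot g(p_{\nu'},z)-\int\omega(z')\,a(x')\,\mathrm d\nu(z').$$

For the first term we have

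$$|a\cdot g(p_{\nu'},z)-\hat a\cdot g(\hat p,z)|\le C|(a-\hat a)(x)|+C\delta|\hat a(x)|+C\delta\|u\|_*,$$

and the right side has mean square at most $C\delta^2\|u\|_*^2$ under $Q$. For the second term, Cauchy–Schwarz and (8) give

$$\Big|\int\omega(z')\,a(x')\,\mathrm d\nu\Big|^2\le\frac{Cd}{n^2}\int|a(x')|^2\,|\Delta(x')|^2\,\mathrm d|\nu|.$$

Let $\Gamma$ be the maximum of $E_1|\Delta(x')|^2$ over the $K$ inputs $x'$. We obtain

$$E_1\Big|u\cdot\Delta+\frac wn\,u\cdot J^{-1}g(\hat p,z)\Big|^2\le\frac{C\|u\|_*^2}{n^2}\,(\delta^2+d\,\Gamma).\tag{9}$$

Also $E_1|u\cdot J^{-1}g(\hat p,z)|^2\le C\|u\|_*^2$. Taking $u=q_{x'}$ in (9) therefore yields

$$\Gamma\le Cd/n^2+C(d/n)^2\,\Gamma.$$

Since $d/n$ is small, $\Gamma\le Cd/n^2$. The right side of (9) is thus at most $C\delta^2\|u\|_*^2/n^2$.

To treat $\Phi$, take $u=\int\phi'(p_\nu(x),y)q_x\,\mathrm d\nu$, for which $\|u-\hat u\|_*\le C\delta$. Another Taylor expansion gives

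$$\nu'(1)\,[\Phi(\nu')-\Phi(\nu)]=u\cdot\Delta+O(\|\Delta\|_S^2)+\frac wn\,[\phi(p_{\nu'}(x),y)-\Phi(\nu)].$$

Here $\nu'(1)=1+O(\delta)$ and $\|\Delta\|_S^2=O(\delta/n)$. The last bracket equals $\phi(\hat p(x),y)-E\phi(\hat p(x),y)+O(\delta)$. Applying (9) to $u$ and to $v$, we arrive at the following.

**Lemma 2.1** *Assume (A1)–(A3), (5) and $\mathrm{dev}(Q)\le\delta$. If $\nu\in\mathcal V$ and $|w|\le2$, then $\nu'=\nu+w[z]/n$ belongs to $\mathcal U$, and (8) holds. Moreover $\Gamma\le Cd/n^2$, and*

$$|\Theta(\nu')-\Theta(\nu)|\le\frac{C\sqrt d}n,\qquad E_1\Big|\Theta(\nu')-\Theta(\nu)-\frac wn\psi(z)\Big|^2\le\frac{C\delta^2}{n^2}.$$

*In particular, $E_1|\Theta(\nu')-\Theta(\nu)|^2\le C/n^2$.*

### 2.3 A martingale from the distribution to the sample

We first replace $D$ by a distribution with finite support. Let the $K$ examples be independent draws from $D$, where $K=\lceil e^{c_1s}\rceil$ and $c_1$ is a small constant fixed below. By Chebyshev's inequality in the Hilbert–Schmidt norm,

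$$\mathrm{dev}(Q)\le K^{-1/4}\tag{10}$$

except with probability $Cd^2K^{-1/2}$. Condition on a $Q$ satisfying (10). For large $C_1$, the existence criterion with $p=\hat p$, together with (6) and (7), shows that $Q\in\mathcal V$, that $|p_Q-\hat p|_\infty<\delta/2$, and that

$$\|p_Q-\hat p\|_S+|\Theta(Q)-\theta|+\Big|\int\psi\,\mathrm dQ\Big|\le CK^{-1/4}.\tag{11}$$

Let $N_t$ be a Poisson process of rate $n$ on $[0,1]$. At each arrival, draw an example $z_i$ from $Q$ and an independent weight $W_i$. Some index is drawn twice with probability at most $n^2/(2K)$. Replacing repeated draws by fresh examples produces, unconditionally, a sample from $D$. So we may identify these draws with the training sample, outside an event of that probability.

Define

$$\nu_t=(1-t)Q+\frac1n\sum_{i\le N_t}W_i[z_i],\qquad\tau=\min\big(1,\ \inf\{t:\nu_t\notin\mathcal V\}\big).$$

By Lemma 2.1, the stopped process stays in a compact subset of $\mathcal U$.

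Let $F$ be holomorphic on $\mathcal U$, and let $\nu\in\mathcal V$. The function $w\mapsto F(\nu+w[z]/n)$ is holomorphic near the disc $|w|\le2$. By (2), only the constant and linear terms of its power series survive averaging. Therefore

$$n\,E_1\big[F(\nu+w[z]/n)-F(\nu)\big]=F'(\nu)Q.\tag{12}$$

Between arrivals, $F(\nu_t)$ has derivative $-F'(\nu_t)Q$. By (12), this drift exactly compensates the jumps. **Hence $F(\nu_{t\wedge\tau})$ is a martingale for every holomorphic $F$.** Its predictable quadratic variation is at most

$$n\sup_{\nu\in\mathcal V}E_1|F(\nu')-F(\nu)|^2.\tag{13}$$

It remains to show that the process is rarely stopped early. Write

$$\nu_t-Q=\frac1n\sum_{i\le N_t}(W_i[z_i]-Q)+\Big(\frac{N_t}n-t\Big)Q.$$

By Theorem 2.1(i), $\sup_t|N_t/n-t|\le c\delta$ except with probability $4e^{-c'n\delta^2}$. In that case $N=N_1\le2n$.

For each of the five functions $f$, the operators $W_if(z_i)\,\xi_i\otimes\xi_i$ act on a space of dimension at most $K$. After centering, their norms and the norms of both second moments are at most $Cd$. Apply Theorem 2.1(ii) to the first $2n$ of them, with $a=n\delta/4$, and do the same with each $W_i$ replaced by $1$. Put $P_N=n^{-1}\sum_{i\le N}[z_i]$. Except with probability $CKe^{-cs}$, we get

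$$N\le2n,\qquad\sup_t\mathrm{dev}(\nu_t)<\delta,\qquad\mathrm{dev}(P_N)<\delta.\tag{14}$$

Since $|\nu_t|\le Q+2P_N$, this also gives $\|\int\xi\otimes\xi\,\mathrm d|\nu_t|\|\le9$.

For each of the $K$ inputs $x$, the martingale $p_{\nu_{t\wedge\tau}}(x)$ has jumps at most $Cd/n$. By (13) and the bound on $\Gamma$, its quadratic variation is at most $Cd/n$. Theorem 2.1(i) and a union bound give $|p_{\nu_\tau}-p_Q|_\infty<\delta/2$, except with probability $4Ke^{-cs}$.

When all these bounds hold, $\nu_\tau$ is an interior point of $\mathcal V$, so right continuity forces $\tau=1$. Choose $c_1$ to be half the smallest constant $c$ in the exponents above. For large $C_1$, all the exceptional events in this subsection have total probability at most $e^{-cs}$.

### 2.4 Identifying the root

Outside the exceptional events, $p=p_{\nu_1}$ solves (3). It belongs to $\Omega$, because $|p-\hat p|_\infty\le\rho$ and $\|p\|\le n\|p\|_S\le Cn\le n^2$. We must exclude other roots in $\Omega$. Convexity does not do this, since some weights have negative real part. We use the perceptron covering argument of [19].

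Let $p+h\in\Omega$, and write $h_i=h(x_i)$. Then

$$\bar h\cdot g_{\nu_1}(p+h)=\frac1n\sum_iW_i\beta_i|h_i|^2+\lambda\nu_1(1)\|h\|^2,\qquad\beta_i=\int_0^1L''(p(x_i)+th_i,y_i)\,\mathrm dt.\tag{15}$$

The segment of integration lies in $G_\rho$, so $\mathrm{Re}\,\beta_i\ge\mu-C\rho$ and $|h_i|\le C$.

We approximate $h$ by a vector $u$, starting from $u=0$. Whenever the real or imaginary part of some $(h-u)(x_i)$ exceeds $\rho^2/2$ in absolute value, add to $u$ the vector $\rho^2S^{-1}q_{x_i}/(2d)$, multiplied by the appropriate one of $\pm1,\pm\mathrm i$. Each step decreases $\|h-u\|_S^2$ by at least $\rho^4/(4d)$. After $k\le4d\|h\|_S^2/\rho^4$ steps, the values $u_i=u(x_i)$ satisfy $|u_i-h_i|\le\rho^2$ for all $i$. At most $(8n)^k$ vectors can be built in $k$ steps, and this list of candidates does not depend on the weights.

Discard the candidates for which some $\hat p(x_i)+u_i$ lies outside $G_{3\rho}$. The vector just constructed is not discarded. For the remaining candidates define

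$$b_i(a)=\int_0^1L''(\hat p(x_i)+ta,y_i)\,\mathrm dt,\qquad \chi_i(u)=\mathbf 1\{|u_i|>\rho\}\,(b_i(u_i)-b_i(0))\,|u_i|^2.$$

For our $u$ we have $\beta_i=b_i(u_i)+O(\rho)$. If $|u_i|\le\rho$, then $b_i(u_i)=b_i(0)+O(\rho)$. Otherwise $|u_i|^2=(1+O(\rho))|h_i|^2$. In both cases,

$$\beta_i|h_i|^2=b_i(0)|h_i|^2+\chi_i(u)+O(\rho)|h_i|^2,\qquad|\chi_i(u)|^2\le C|h_i|^2.\tag{16}$$

Condition on the examples, with $N\le2n$. By Hoeffding's inequality, a given $k$-step candidate violates

$$\Big|\sum_i(W_i-1)\chi_i(u)\Big|^2\le16\,\frac{k\rho^6n}d\sum_i|\chi_i(u)|^2\tag{17}$$

with probability at most $4e^{-k\rho^6n/d}$. For $k=0$ both sides vanish. Thus (17) holds for all candidates, except with probability $64ne^{-\rho^6n/d}$.

By (14), $n^{-1}\sum_i|h_i|^2+\lambda\|h\|^2=(1+O(\delta))\|h\|_S^2$. Hence the right side of (17) is at most $C\rho^2n^2\|h\|_S^4$. Also by (14),

$$\Big|\frac1n\sum_i(W_i-1)\,b_i(0)\,|h_i|^2\Big|\le2\delta\|h\|_S^2.$$

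In view of (16), replacing each $W_i$ by $1$ in the sum in (15) changes the right side by at most $C\rho\|h\|_S^2$. We conclude that

$$\mathrm{Re}\,\big[\bar h\cdot g_{\nu_1}(p+h)\big]\ge(\mu-C\rho)\|h\|_S^2\ge\frac\mu2\|h\|_S^2\qquad\text{for all }p+h\in\Omega.\tag{18}$$

So $p$ is the only root in $\Omega$. Since $|\nu_1(1)-1|\le\delta$, the condition $|\sum_iW_i|\ge n/2$ holds as well.

**Lemma 2.2** *Under (A1)–(A3) and (5), there is an event $\mathcal E$ with $P(\mathcal E^c)\le e^{-cs}\le n^{-20}$ on which (10) holds, $\tau=1$, $\tilde p=p_{\nu_1}$ and $\tilde\theta=\Theta(\nu_1)$. On this event $N\ge1$ and $\max_i|\tilde p(x_i)-\hat p(x_i)|\le\delta$.*

Inequality (18) also gives an algorithm. On $\mathcal E$ we have $\|g_{\nu_1}(p')\|\le C\|p'-\tilde p\|_S$ throughout $\Omega$. A step from $p'$ to $p'-c\,g_{\nu_1}(p')$, followed by projection onto the convex set $\Omega$, therefore decreases $\|p'-\tilde p\|^2$ by at least $c'\|p'-\tilde p\|_S^2$. The iteration converges geometrically.

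### 2.5 The convergence theorem

We always have $|\tilde\theta|+\|\tilde p\|_S\le Cn^2$. Since $s\ge C_1\ln n$, powers of $n$ can be absorbed into $e^{-cs}$ by decreasing $c$.

First take $\delta=\rho$. Given a $Q$ that satisfies (10), the martingale property gives $E\,\Theta(\nu_\tau)=\Theta(Q)$. By (11) and Lemma 2.2,

$$|E\tilde\theta-\theta|\le CK^{-1/4}+Cn^2P(\mathcal E^c)\le e^{-cn/d}.$$

Taking $\phi=0$ and the supremum over $v$ bounds $\|E\tilde p-\hat p\|_S$, and we have $\|\cdot\|\le n\|\cdot\|_S$.

The martingale $\Theta(\nu_{t\wedge\tau})$ has jumps at most $C\sqrt d/n$ and quadratic variation at most $C/n$. Theorem 2.1(i) gives it a tail $Ce^{-cnt^2}$ for $t\le d^{-1/2}$. In this range the same bound covers $P(\mathcal E^c)$ and the offset (11).

Summing (13) over the coordinates of $S^{1/2}p_\nu$ and using (8), we find that the conditional mean of $\|p_{\nu_\tau}-p_Q\|_S^2$ is at most $(C/n)\int\|\xi\|^2\mathrm dQ$. Here the sum is taken inside the supremum, as the quadratic variations add at each time. We then average over $Q$.

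Finally, take the smallest $\delta$ allowed by (5), and apply (13) to $F(\nu)=\Theta(\nu)-\int\psi\,\mathrm d\nu$. By Lemma 2.1, $E|F(\nu_\tau)-F(Q)|^2\le C\delta^2/n$. On $\mathcal E$ we have $F(\nu_\tau)=\tilde\theta-n^{-1}\sum_iW_i\psi(z_i)$, and (11) compares $F(Q)$ with $\theta$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $Cn^4P(\mathcal E^c)^{1/2}$ to the mean square. This proves our main result.

**Theorem 2.2** *Assume (A1)–(A3). There are constants $\rho,c,C>0$, depending only on $B,M,r,\mu$, such that the following hold when $n\ge Cd\ln n$.*

*(a) The biases $|E\tilde\theta-\theta|$ and $\|E\tilde p-\hat p\|$ are at most $e^{-cn/d}$.*

*(b) For $0<t\le d^{-1/2}$, we have $P(|\tilde\theta-\theta|\ge t)\le Ce^{-cnt^2}$.*

*(c) With $\bar d=E\|\xi\|^2\le d$, we have $E\|\tilde p-\hat p\|_S^2\le C\bar d/n$.*

*(d) The estimate has the expansion*

$$E\Big|\tilde\theta-\theta-\frac1n\sum_{i=1}^NW_i\psi(z_i)\Big|^2\le\frac Cn\cdot\frac{d\ln n}n.$$

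Taking $d=2/\lambda$, $v=q_x/\sqrt d$ and $\phi=0$ in (b) gives pointwise convergence.

**Corollary 2.1** *Assume (A1), (A2) and $C\ln n/n\le\lambda\le1$. For every input $x$ and $0<t\le1$,*
$$P(|\tilde p(x)-\hat p(x)|\ge t)\le Ce^{-c\lambda nt^2}.$$

The extra variance caused by the weights can be averaged out. Let $\bar\theta$ be the conditional mean of $\mathrm{Re}\,\tilde\theta$ given the examples. By Jensen's inequality, (d) holds for $\bar\theta$ with each $W_i$ replaced by $1$. The $l$-th cumulant of $n^{-1/2}\sum_{i\le N}\psi(z_i)$ is $n^{1-l/2}E\psi^l$, which tends to zero for $l\ge3$ when $d/n\to0$. We thus recover the classical asymptotic variance.

**Corollary 2.2** *Consider a sequence of problems satisfying (A1)–(A3) with fixed $B,M,r,\mu$. If $d\ln n/n\to0$ and $E\psi^2$ is bounded away from zero, then $\sqrt n\,(\bar\theta-\theta)/\sqrt{E\psi^2}$ converges in distribution to a standard normal variable.*

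Parts (a) and (c) also control the average of separately trained predictors.

**Corollary 2.3** *Under the conditions of Theorem 2.2, the average $p_{\mathrm{av}}$ of $k\le e^{cn/d}$ independent copies of $\mathrm{Re}\,\tilde p$ satisfies $E\|p_{\mathrm{av}}-\hat p\|_S^2\le C\bar d/(kn)$.*

We now compare these results with earlier ones. Bounds similar to (c) are known for $\hat p_n$ itself [10], so the gain lies in (a), (b) and (d). For functionals of estimating equations in dimension $d$, Lin et al. [9] show that the usual estimate needs $n\gtrsim d^2$ to attain the rate $n^{-1/2}$. Under their regularity conditions, the jackknife attains it when $n\gtrsim d^{3/2}$. Under (A1)–(A3), Theorem 2.2 needs only $n\gtrsim d\ln n$, and $H$ may be infinite dimensional.

Higher order expansions reach nearly linear dimension for smooth functions of a parameter that can be estimated well in a Banach space norm [1, 6]. This applies naturally to least squares, whose solution is a function of two moments. The logistic solution depends on the whole distribution, and our proof needs no concentration of empirical tensors of order above two. For logistic regression with $d$ proportional to $n$, the correction in [14] assumes Gaussian inputs and a correct model.

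Exactly unbiased estimates of a minimizer can be obtained by multilevel randomization [2]. There the sample size has a heavy tail, and truncating it at $n$ restores the bias of $\hat p_n$. For least squares, unbiasedness can also be obtained by changing the way the inputs are sampled [4]. For averaging in fixed dimension with $T=kn$ examples in total, the guarantees in [20] allow $k$ of order $T^{1/2}$, or $T^{2/3}$ after a bias correction. For analytic losses, Corollary 2.3 allows $k$ of order $T/(d\ln T)$.

The use of imaginary noise to cancel bias goes back to Stefanski [13], who treated entire functions of a Gaussian mean. The weights (2) play this role for an unknown distribution. Identity (12) is a jump analogue of the fact that holomorphic maps preserve conformal martingales [5].

## 3 Generalization performance

We apply Theorem 2.2 to the risk of the best predictor, and examine how far its conditions can be relaxed.

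### 3.1 Risk of the best predictor

Take $v=0$ and $\phi=L$ in (4), and let $\tilde R$ be the real part of the result. This is the weighted training error. The linear term in Theorem 2.2(d) has mean square $4E\psi^2/n$, so we obtain the following.

**Theorem 3.1** *Assume (A1), (A2) and $C\ln n/n\le\lambda\le1$. The estimate $\tilde R$, which uses at most $2n$ examples, satisfies*

$$|E\tilde R-R(\hat p)|\le e^{-c\lambda n},\qquad E(\tilde R-R(\hat p))^2\le C/n.$$

Kong and Valiant [7] estimate the best risk even with fewer examples than dimensions. They use moment and covariance conditions for least squares, and Gaussian inputs with a correct model for logistic regression. We shall see that under (A1) and (A2) alone, polynomial accuracy ends at $\lambda\asymp\ln n/n$.

Our lower bounds use the moment matching method [8, 17]. Let $H=\ell_2$, with inputs in its unit ball and $q_x=x$. Let $y=1$ always, and write $L(t)=L(t,1)$. For $0<\lambda\le1/2$ put $k=\lfloor1/(2\lambda)\rfloor$.

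Given $u\in[0,2]^k$, let $D_u$ give mass $\lambda u_j$ to the $j$-th basis vector $e_j$ and the remaining mass to $0$. Then $\hat p(e_j)=t(u_j)$, where $t(u)$ minimizes $uL(t)+t^2/2$. Consequently,

$$R(\hat p)=L(0)+\lambda\sum_{j=1}^k\,[f(u_j)-L(0)u_j],\qquad f(u)=uL(t(u)).$$

For each loss considered below, $0\le t(u)\le1$ and $f$ is Lipschitz on $[0,2]$.

Let $0<w\le1$ and $m\ge1$. Let $\varepsilon$ be the uniform distance on $[1-w,1+w]$ from $f$ to the polynomials of degree at most $m$. By the Hahn–Banach theorem, there are probability measures $\pi_0,\pi_1$ on this interval whose first $m$ moments agree and whose integrals of $f$ differ by $2\varepsilon$.

Draw the $u_j$ independently, either all from $\pi_0$ or all from $\pi_1$. The two means of $R(\hat p)$ differ by $2\lambda k\varepsilon\ge\varepsilon/2$. Both variances are $O(\lambda w^2)$.

Give the estimator a Poisson number of examples with mean $2n$, which is at least $n$ with probability tending to one. Also split the input $0$ into labeled copies with masses $\lambda(2-u_j)$ and a fixed remainder. This only adds information. The informative data are then $k$ independent pairs of Poisson counts with means $2\lambda n(1\pm\sigma_j)$, where $\sigma_j=u_j-1$.

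Relative to $\sigma=0$, the likelihood ratio of a pair $(n_+,n_-)$ is $\Lambda_\sigma=(1+\sigma)^{n_+}(1-\sigma)^{n_-}$, and $E\Lambda_\sigma\Lambda_{\sigma'}=\exp(4\lambda n\sigma\sigma')$. Suppose that $\eta=4e\lambda nw^2/m\le1/2$. Expanding the exponential, we find that the squared $L^2$ distance between the two mixtures is at most

$$4\sum_{l>m}\frac{(4\lambda nw^2)^l}{l!}\le4\eta^m.$$

The total variation distance between the two laws of the data is therefore at most $k\eta^{m/2}$. If this tends to zero, no test can separate them. Chebyshev's inequality now gives the following.

**Lemma 3.1** *Suppose that $\eta\le1/2$, $\eta^{m/2}/\lambda\to0$ and $\sqrt\lambda\,w/\varepsilon\to0$ as $n\to\infty$. For large $n$, every estimator based on $n$ examples misses $R(\hat p)$ by at least $\varepsilon/8$, with probability at least $1/3$, under some $D_u$.*

### 3.2 Regression

Let $L(t,y)=(t-y)^2/2$ with $|y|\le1$. Condition (A1) holds for every $B$.

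We first verify that the usual estimate fails. Let $y=1$, and let $x$ be uniform on $1/\lambda\ge2$ basis vectors. Put $b=\lambda n\ge1$, and let $n_j$ count the occurrences of $e_j$. Then $\hat p(e_j)=1/2$ and $R(\hat p)=1/8$, whereas

$$\hat p_n(e_j)=\frac12+\frac{n_j-b}{4b}-\frac{(n_j-b)^2}{4b(n_j+b)},\qquad \frac1n\sum_iL(\hat p_n(x_i),1)=\frac18-\frac\lambda8\sum_j\frac{(n_j-b)^2}{(n_j+b)^2}.$$

The variance $V$ of $n_j$ is at least $b/2$, and its third central moment is at most $V$. Apply Jensen's inequality to the law of $n_j$ reweighted by $(n_j-b)^2/V$. For $l=1,2$, this gives

$$E\,(n_j-b)^2(n_j+b)^{-l}\ge V(2b+1)^{-l}.$$

So the training error is biased downward by at least $1/(144\lambda n)$, and each $\hat p_n(e_j)$ by at least $1/(24\lambda n)$. At the unit vector $x=\sqrt\lambda\sum_je_j$, the bias of $\hat p_n(x)$ is at least $1/(24\lambda^{3/2}n)$ in size. In the range $\ln n/n\ll\lambda\ll n^{-2/3}$ this diverges, while $\tilde p(x)-\hat p(x)\to0$ in probability by Corollary 2.1.

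For the lower bound, take $w=1$ in Lemma 3.1. Here $t(u)=u/(1+u)$ and $f(u)=u/(2(1+u)^2)$. We use two classical facts [11].

- By Bernstein's lemma, a polynomial of degree $m\ge1$ that is bounded by a constant on $[0,2]$ is bounded by $C^m$ on any fixed compact subset of $\mathbb C$.
- Suppose that an analytic function is bounded by $\varepsilon$ on a fixed interval. Suppose also that it continues along a fixed path starting in that interval, and is bounded by $T\ge\varepsilon$ in a fixed neighborhood of the path. Then it is bounded by $\varepsilon^\alpha T^{1-\alpha}$ along the path, where $\alpha\in(0,1)$ depends only on the geometry. This is the two-constants theorem, applied along a finite chain of discs.

Let $P$ be the best polynomial approximation to $f$ of degree at most $m$. The integral of $f-P$ around the circle $|u+1|=2$ equals $\pi\mathrm i$. The two facts give $\pi\le\varepsilon^\alpha C^m$, and therefore

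$$\varepsilon\ge e^{-Cm}.\tag{19}$$

Suppose that $\lambda n/\ln n\to0$. Given $\beta>0$, take $m=\lceil a\ln n\rceil$, where $a>0$ satisfies $Ca<\min(\beta,1/2)$. Then $\eta\to0$, so

$$\eta^{m/2}/\lambda\le4en\,\eta^{m/2-1}\to0.$$

By (19), $\sqrt\lambda/\varepsilon\to0$, and $\varepsilon/8\ge n^{-\beta}$ for large $n$. Lemma 3.1 applies.

**Theorem 3.2** *Consider the squared loss on $H=\ell_2$, with $\lambda=\lambda_n>0$ and $\lambda n/\ln n\to0$. Fix $\beta>0$. For large $n$, every estimator based on $n$ examples misses $R(\hat p)$ by at least $n^{-\beta}$, with probability at least $1/3$, under some distribution with $y=1$ and $|\hat p(x)|\le1$ almost surely.*

Assumption (A2) cannot simply be omitted from Theorem 3.1. Take $H=\mathbb R$ and $1/n\le\lambda\le1/8$. Give mass $1/2$ to $(x,y)=(\sqrt\lambda,1)$, mass $\lambda u$ to $(1,0)$, and the rest to $(0,0)$. Then

$$R(\hat p)=\frac{(u+1)^2+u/2}{(2u+3)^2},$$

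which has nonzero derivative at $u=1$. The laws of $n$ examples for $u=1$ and $u=1+c/\sqrt{\lambda n}$ have Kullback–Leibler divergence $O(c^2)$. Every estimator therefore has error of order at least $1/\sqrt{\lambda n}$ under one of them.

### 3.3 Binary classification

Let $y\in\{\pm1\}$ and $L(t,y)=\ln(1+e^{-yt})$. Condition (A1) holds with $r=1$, $M=B+3$ and $\mu=e^{-B}/4$. Condition (A2) says that the class probabilities predicted by $\hat p$ stay away from $0$ and $1$. The model need not be correct.

In Lemma 3.1, the function $t(u)$ is now the inverse of the entire function $u(t)=t(1+e^t)$. Take $w=1$, and let $P$ again be the best approximation to $f$. The function

$$u(t)\ln(1+e^{-t})-P(u(t))$$

is bounded by $\varepsilon$ on $[0,1/2]$. Continue it along a fixed loop from $1/4$ that winds once around $\mathrm i\pi$ and around no other zero of $1+e^{-t}$. Its value changes by $2\pi\mathrm i\,u(1/4)\ne0$. The two facts of Section 3.2 again give (19), and the rest of that argument is unchanged.

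Next consider the hinge loss $L(t,y)=\max(1-yt,0)$ studied in [18]. Here $t(u)=\min(u,1)$. With $\sigma=u-1$, the function $f$ equals $|\sigma|/2+\sigma|\sigma|/2$ plus a quadratic polynomial.

On $[-w,w]$, the error of best approximation of degree $m$ is at least $cw/m$ for $|\sigma|$, and at most $Cw^2/m^2$ for $\sigma|\sigma|$. These are theorems of Bernstein and Jackson [3]. Hence $\varepsilon\ge cw/m$ for large $m$. Choose $m=\lceil6\ln n\rceil$ and $w^2=m/(8e\lambda n)$. If $\lambda n\ge\ln n$, then $w\le1$, $\eta=1/2$ and $\eta^{m/2}\le n^{-2}$. The last condition of Lemma 3.1 holds when $\lambda\ln^2n\to0$.

**Theorem 3.3** *Theorem 3.2 also holds for the logistic loss.*

*For the hinge loss on $H=\ell_2$, suppose that $\lambda n\ge\ln n$ and $\lambda\ln^2n\to0$. For large $n$, every estimator based on $n$ examples misses $R(\hat p)$ by at least $c/\sqrt{\lambda n\ln n}$, with probability at least $1/3$, under some distribution with $|\hat p(x)|\le1$ almost surely.*

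Thus, for $\lambda=n^{-a}$ with $0<a<1$ and a bounded best predictor, the rate $n^{-1/2}$ is attainable for logistic regression and unattainable for the support vector machine.

We finish with a margin bound, following the argument of [18]. Predict with the sign of $\mathrm{Re}\,\tilde p(x)$, and put $\gamma=\sqrt{C\ln n/(\lambda n)}$ with $C$ large. By Corollary 2.1 and Markov's inequality, with probability at least $1-n^{-2}$ the inputs where $|\tilde p(x)-\hat p(x)|>\gamma$ have mass at most $1/n$. By Lemma 2.2, with probability at least $1-n^{-20}$ the training set is nonempty and contains no such input. Applying Hoeffding's inequality to the fixed event $y\hat p(x)\le\gamma$, given $N$, we obtain the following.

**Theorem 3.4** *Consider the logistic loss under (A2), and suppose that $\gamma=\sqrt{C\ln n/(\lambda n)}\le1$. For $0<\zeta<1$, with probability at least $1-\zeta-1/n$,*

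$$P_{x,y}\big(y\,\mathrm{Re}\,\tilde p(x)\le0\big)\le\frac1N\sum_{i=1}^N\mathbf 1\{y_i\,\mathrm{Re}\,\tilde p(x_i)\le2\gamma\}+\sqrt{\frac{\ln(1/\zeta)}{2N}}+\frac1n.$$

Theorem 3.3 of [18] has a deviation term of the same order, with a margin of order $1/(\lambda\sqrt n)$. Its proof applies to $\hat p_n$ for any Lipschitz convex loss and needs no bound on $\hat p$. Under our stronger assumptions, the margin for $\tilde p$ is smaller by a factor of order $\sqrt{\lambda\ln n}$, and it tends to zero whenever $\lambda n/\ln n\to\infty$.

## 4 Conclusion

With the weights (2), every holomorphic function of the fitted predictor evolves as a martingale while the distribution is gradually replaced by the sample, until a rare stopping time. For analytic, locally strongly convex losses and a bounded best predictor, one weighted fit therefore has exponentially small bias. Its training error estimates the risk of the best predictor at the rate $n^{-1/2}$ down to $\lambda\asymp\ln n/n$. For the squared and logistic losses, no method can lower the order of this threshold.

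The method needs a known bound $B$, and we have not tried to optimize the constants. The best rates for losses with only finitely many derivatives are not determined here.
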